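# Sign and rank characterizations of the error bound condition in nonlinear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work studies the local error bound condition for finitely many continuously differentiable equality and inequality constraints. We prove that the condition depends only on signs. It fails at a feasible point if and only if, arbitrarily close to that point, the constraint violations have exactly the sign pattern of a nontrivial linear dependence among the gradients at the point. The proof rests on a Hoffman-type estimate that holds without any constraint qualification. The same estimate characterizes Robinson stability of parametric systems, and it yields Fritz John multipliers whose signs are exactly those of the violations along a sequence that improves the objective. We also give a geometric characterization: the error bound holds if and only if Guignard's condition holds at all nearby feasible points and a constant rank condition holds along the feasible set. Finally, we show that the error bound modulus, when finite, is one of finitely many Hoffman constants determined by the Jacobian. This gives an explicit asymptotic bound for the multipliers computed by safeguarded augmented Lagrangian methods.

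**Keywords:** Nonlinear programming, Error bound, Constraint qualifications, Quasinormality, Fritz John conditions, Augmented Lagrangian methods

**AMS Classification:** 90C46, 90C30, 90C31, 49J53

## 1 Introduction

The error bound (EB) condition requires the distance to the feasible set to be at most a multiple of the constraint violation. It underlies exact penalization, the existence of Lagrange multipliers and much of sensitivity analysis. For constraints with locally Lipschitz derivatives, Andreani, Haeser, Prado and Secchin [2] recently proved that it is also the weakest constraint qualification (CQ) under which the safeguarded augmented Lagrangian method computes bounded multipliers; see [15] for composite objectives. It is therefore important to know which features of a constraint system decide whether EB holds. We show that, although EB is an inequality between magnitudes, it is decided by qualitative information.

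Many sufficient conditions are available. They include linearity [14], the Mangasarian–Fromovitz CQ (MFCQ) [21], constant rank conditions [1, 4], and quasinormality and its directional version [5, 20]. None of them is necessary. The general characterizations known to us are quantitative. Most ask for a uniform bound on slopes, subgradients or linearized systems near the point [9, 22], as does the Polyak–Łojasiewicz CQ of [2].

Two characterizations are closer to ours. Li, Meng and Yang [16, Proposition 3.1] test the gradients of the constraints that are *most* violated along infeasible sequences. Relaxed quasinormality, introduced in [3] and proved equivalent to EB in [2], tests the constraints whose violations *dominate* the others. Both compare the values of different constraints.

Qualitative characterizations are known in two special cases. For convex constraints, EB amounts to Abadie's CQ at the nearby feasible points [17]. For equality constraints, it amounts to Abadie's CQ together with Clarke regularity [18]. For general systems the known necessary conditions are not sufficient [6], and the lack of a geometric characterization is pointed out in [2, Section 4.1].

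Our starting point is an estimate that needs no CQ (Theorem 3.1). Near a feasible point $x^*$, every point lies within a multiple of its violation of one of two kinds of points: a feasible point, or a point whose violation vector is itself a linear dependence among the gradients at $x^*$. This leads to a sharper form of the enhanced Fritz John conditions of Hestenes [13] and of Bertsekas and Ozdaglar [7], for problems without an abstract set constraint. In the new form, the constraints with zero multipliers are not violated at all along the associated sequence (Theorem 3.2).

The CQ associated with these conditions involves only signs, and we call it *exact quasinormality*. Our first main result is that it is equivalent to EB (Theorem 4.1). Thus EB says that two finite lists of sign vectors are disjoint, regardless of the sizes of the violations. For parametric systems, the same test is necessary and sufficient for Robinson stability (Theorem 4.2), a property for which sufficient conditions were given in [11, 19, 21].

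Our second main result is geometric (Theorem 4.3). EB holds if and only if Guignard's CQ holds at all nearby feasible points and the active gradients satisfy a rank condition at those points. The rank condition is automatic for convex constraints, so this extends the theorem of [17] to the nonconvex case. We also compute the error bound modulus (Proposition 4.1) and use it to bound the augmented Lagrangian multipliers (Theorem 5.1).

**Notation** Norms are Euclidean, $\mathcal B[x,\delta]$ is a closed ball, and the distance to the empty set is $+\infty$. The vector $\operatorname{sign}u\in\{-1,0,1\}^m$ lists the signs of the components of $u$. The polar of a cone $M$ is $M^\circ$, and $P_M$ is the projection onto a closed convex cone $M$. We use Moreau's decomposition freely: $v=P_Mu$ if and only if $v\in M$, $u-v\in M^\circ$ and $\langle v,u-v\rangle=0$. In that case $u-v=P_{M^\circ}u$.

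## 2 Preliminaries

We consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\tag{1}$$

where $f\colon\mathbb R^n\to\mathbb R$, $g\colon\mathbb R^n\to\mathbb R^p$ and $h\colon\mathbb R^n\to\mathbb R^q$ are continuously differentiable. Put $m:=p+q$ and

$$F:=(g,h),\qquad D:=\mathbb R^p_-\times\{0\}^q,\qquad C:=D^\circ=\mathbb R^p_+\times\mathbb R^q,\qquad \Pi:=P_C .$$

The feasible set is $\Omega:=F^{-1}(D)$. The *violation vector* and the quadratic infeasibility measure are

$$r(x):=\Pi(F(x))=(g(x)_+,h(x)),\qquad \Phi(x):=\tfrac12\|r(x)\|^2 .$$

Note that $\|\Pi(u)\|=\operatorname{dist}(u,D)$, $\langle r(x),F(x)\rangle=\|r(x)\|^2$ and $\nabla\Phi(x)=F'(x)^Tr(x)$.

We fix $x^*\in\Omega$. Inequalities that are inactive at $x^*$ are satisfied nearby, so we delete them and assume that $F(x^*)=0$. Let

$$A:=F'(x^*),\qquad K:=\{\lambda\in C\mid A^T\lambda=0\}.$$

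MFCQ means that $K=\{0\}$. For every $\varepsilon>0$ there is an open ball $U$ centered at $x^*$ such that

$$\|F'(x)-A\|\le\varepsilon\quad\text{and}\quad\|F(x)-F(y)-A(x-y)\|\le\varepsilon\|x-y\|\qquad\text{for all }x,y\in U.\tag{2}$$

**Definition 2.1.** *EB holds at $x^*$ if there is $\kappa>0$ such that $\operatorname{dist}(x,\Omega)\le\kappa\|r(x)\|$ for all $x$ near $x^*$. The infimum $\kappa^*$ of such constants is the error bound modulus. The Polyak–Łojasiewicz CQ (PŁCQ) of [2] holds at $x^*$ if there is $\nu>0$ such that $\|r(x)\|\le\nu\|\nabla\Phi(x)\|$ for all $x$ near $x^*$.*

Conditions of quasinormality type forbid certain pairs formed by a vector $\lambda\in K\setminus\{0\}$ and a sequence $x^k\to x^*$. *Quasinormality* [7, 13] forbids the pairs such that

$$\lambda_iF_i(x^k)>0\quad\text{for all }k\text{ and all }i\text{ with }\lambda_i\ne0.\tag{3}$$

*Relaxed quasinormality* (RQN) [3] forbids only those that satisfy (3) and

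$$r_i(x^k)=o\Big(\min_{j:\lambda_j\neq0}|F_j(x^k)|\Big)\quad\text{for all }i\text{ with }\lambda_i=0.\tag{4}$$

We replace the right-hand side of (4) by zero.

**Definition 2.2.** *Exact quasinormality (EQN) holds at $x^*$ if there are no $\lambda\in K\setminus\{0\}$ and $x^k\to x^*$ such that $\operatorname{sign}r(x^k)=\operatorname{sign}\lambda$ for all $k$.*

Clearly, quasinormality implies RQN, and RQN implies EQN.

We will use Hoffman's theorem [14]. For every matrix $A\in\mathbb R^{m\times n}$ there is a least constant $H\geq0$ such that

$$\operatorname{dist}\big(d,\{d'\mid Ad'+b\in D\}\big)\le H\,\|\Pi(Ad+b)\|\tag{5}$$

for all $d$ and all $b$ for which the set on the left is nonempty.

## 3 A Hoffman-type estimate without constraint qualifications

In the next theorem and lemma, $A$ is an arbitrary $m\times n$ matrix, and $K$ and $H$ are defined from it as above. The map $F$ need not be differentiable.

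**Theorem 3.1.** *Let $x\in\mathbb R^n$, let $\varepsilon\ge0$ satisfy $H\varepsilon<1$, and put*

$$\delta:=\frac{H}{1-H\varepsilon}\,\|r(x)\|.$$

*Assume that $F$ is continuous on $\mathcal B[x,\delta]$ and that $\|F(x+d)-F(x)-Ad\|\le\varepsilon\|d\|$ whenever $\|d\|\le\delta$. Then there is $z\in\mathcal B[x,\delta]$ such that*

$$A^Tr(z)=0\qquad\text{and}\qquad\|r(z)\|\le\frac{\|r(x)\|}{1-H\varepsilon}.$$

Thus either $z$ is feasible, or $r(z)$ is a Farkas certificate of inconsistency for the linear system $F(z)+Ad\in D$. Under MFCQ the second case is impossible, and one recovers Robinson's error bound [21].

The proof combines least-squares solutions of linear inequalities, as used in [8], with Brouwer's theorem, as used for multiplier rules in [12]. When there are only equalities, it is the classical Lyapunov–Schmidt reduction. We first treat the linear problem.

**Lemma 3.1.** *There is a continuous map $\sigma\colon\mathbb R^m\to\mathbb R^n$ such that, for all $b$,*

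$$\Pi(A\sigma(b)+b)=P_Kb,\qquad\|\sigma(b)\|\le H\|\Pi(b)\|,\qquad\|P_Kb\|\le\|\Pi(b)\|.$$

*Proof.* Given $b$, let $\lambda:=P_Kb$ and $S(b):=\{d\mid Ad+b-\lambda\in D\}$. By Farkas' lemma, $K^\circ=D+\operatorname{range}A$. Since $b-\lambda\in K^\circ$, the polyhedron $S(b)$ is nonempty. Let $\sigma(b)$ be its element of least norm.

Put $u:=A\sigma(b)+b$. Then $\lambda\in C$, $u-\lambda\in D$, and

$$\langle\lambda,u-\lambda\rangle=\langle A^T\lambda,\sigma(b)\rangle+\langle\lambda,b-\lambda\rangle=0 .$$

Hence $\Pi(u)=\lambda$.

Since $b-\Pi(b)\in D$, we have $\langle\lambda,\Pi(b)\rangle\ge\langle\lambda,b\rangle=\|\lambda\|^2$, and also

$$\|\Pi(b-\lambda)\|^2=\operatorname{dist}(b-\lambda,D)^2\le\|\Pi(b)-\lambda\|^2\le\|\Pi(b)\|^2-\|\lambda\|^2 .$$

This gives $\|\lambda\|\le\|\Pi(b)\|$. Together with (5) at $d=0$, it also gives $\|\sigma(b)\|\le H\|\Pi(b)\|$.

Finally, let $b^k\to b$. The map $b\mapsto b-P_Kb=P_{K^\circ}b$ is nonexpansive, so (5) yields $\operatorname{dist}(\sigma(b),S(b^k))\le H\|b^k-b\|$. Therefore $\limsup_k\|\sigma(b^k)\|\le\|\sigma(b)\|$. Every accumulation point of $\{\sigma(b^k)\}$ belongs to $S(b)$, and so it is the unique least-norm element $\sigma(b)$. □

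*Proof of Theorem 3.1.* For $\|d\|\le\delta$, let $b(d):=F(x+d)-Ad$. Then

$$\|\Pi(b(d))\|\le\|r(x)\|+\varepsilon\delta=\frac{\|r(x)\|}{1-H\varepsilon}.$$

By Lemma 3.1, $d\mapsto\sigma(b(d))$ is a continuous map of $\mathcal B[0,\delta]$ into itself. By Brouwer's theorem it has a fixed point $d$. For $z:=x+d$ we have $F(z)=A\sigma(b(d))+b(d)$. Hence $r(z)=P_Kb(d)\in K$ and $\|r(z)\|\le\|\Pi(b(d))\|$. □

From now on, $A=F'(x^*)$ again. A first consequence is that error bounds of any order need to be checked only where the violation vector belongs to $K$.

**Corollary 3.1.** *Let $0<\tau\le1$. The estimate $\operatorname{dist}(x,\Omega)=O(\|r(x)\|^\tau)$ holds as $x\to x^*$ if and only if it holds as $x\to x^*$ within the set $\{x\mid A^Tr(x)=0\}$.*

*Proof.* By (2) and Theorem 3.1, every $x$ near $x^*$ admits a point $z$ in that set with $\|z-x\|\le2H\|r(x)\|$ and $\|r(z)\|\le2\|r(x)\|$. The claim follows from the triangle inequality. □

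A second consequence is a necessary optimality condition. In [7], the constraints with zero multipliers may be violated along the sequence, at the lower order described in (4). We show that these violations can be avoided.

**Theorem 3.2.** *Let $x^*$ be a local minimizer of* (1) *with $\nabla f(x^*)\ne0$. Then there are $\lambda_0\ge0$, $\lambda\in C\setminus\{0\}$ and a sequence $x^k\to x^*$ such that*

$$\lambda_0\nabla f(x^*)+A^T\lambda=0,\qquad f(x^k)<f(x^*),\qquad\operatorname{sign}r(x^k)=\operatorname{sign}\lambda\quad\text{for all }k.\tag{6}$$

*If $x^*$ is a Karush–Kuhn–Tucker (KKT) point, one may take $\lambda_0=1$.*

*Proof.* For $s>0$, append the inequality $f(x)-f(x^*)+s\le0$ to the constraints. The violation of the enlarged system at $x^*$ has norm $s$. Its Jacobian at $x^*$ and its linearization error do not depend on $s$. For small $s$, Theorem 3.1 therefore gives a point $z=x^*+O(s)$ such that

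$$\lambda_0:=(f(z)-f(x^*)+s)_+\quad\text{and}\quad\lambda:=r(z)\quad\text{satisfy}\quad\lambda_0\nabla f(x^*)+A^T\lambda=0.\tag{7}$$

In particular, $\lambda_0\le c\|\lambda\|$, where $c:=\|A\|/\|\nabla f(x^*)\|$. If $\lambda=0$, then $z$ is feasible, so $\lambda_0\ge s>0$, which is impossible. Thus $\lambda\ne0$.

Taking the inner product of the equation in (7) with $z-x^*$ gives

$$\lambda_0\big(f(z)-f(x^*)\big)+\|\lambda\|^2=o(s)\,\|\lambda\|.\tag{8}$$

If $f(z)\ge f(x^*)$, then $\|\lambda\|=o(s)$ by (8), whereas $s\le\lambda_0\le c\|\lambda\|$. Hence $f(z)<f(x^*)$ for all small $s$.

Now suppose that $\hat\lambda\in C$ is a KKT multiplier and that $\lambda_0=0$. Again (8) gives $\|\lambda\|=o(s)$, and then

$$-s\ge f(z)-f(x^*)=-\langle\hat\lambda,F(z)\rangle+o(s)\ge-\|\hat\lambda\|\,\|\lambda\|+o(s)=o(s).$$

This is impossible for small $s$. So $\lambda_0>0$ for all small $s$ when $x^*$ is a KKT point.

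Choose $s_k\downarrow0$ such that the corresponding points $x^k$ all have the same vector $\operatorname{sign}r(x^k)$. The pair $(\lambda_0,\lambda)$ associated with $s_1$, divided by $\lambda_0$ if that number is positive, satisfies (6). □

## 4 Characterizing the error bound condition

We give two characterizations. The first looks only at infeasible points, and the second only at feasible ones.

### 4.1 The equivalence between error bound and exact quasinormality

**Theorem 4.1.** *For continuously differentiable constraints, the following are equivalent at $x^*\in\Omega$:*

1. *EB holds;*
2. *RQN holds;*
3. *EQN holds;*
4. *every $z$ near $x^*$ with $A^Tr(z)=0$ is feasible;*
5. *PŁCQ holds.*

*In that case, EB holds with every constant $\kappa>H$.*

The equivalence of items 1, 2 and 5 was proved in [2] for locally Lipschitz derivatives. The new assertion is that items 3 and 4 suffice.

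*Proof.* $1\Rightarrow2$. Suppose that $\lambda\in K\setminus\{0\}$ and $x^k\to x^*$ satisfy (3) and (4). Let $c$ be the smallest nonzero $|\lambda_i|$, and let $s_k>0$ be the norm of the part of $r(x^k)$ indexed by the support of $\lambda$. By (3), $\langle\lambda,F(x^k)\rangle\ge cs_k$. By (4), $\|r(x^k)\|=O(s_k)$.

EB provides $y^k\in\Omega$ with $\|x^k-y^k\|=O(s_k)$. Since $\langle\lambda,F(y^k)\rangle\le0$ and $A^T\lambda=0$, estimate (2) gives

$$cs_k\le\langle\lambda,F(x^k)-F(y^k)-A(x^k-y^k)\rangle=o(s_k),\tag{9}$$

a contradiction.

$2\Rightarrow3$. This follows from the definitions.

$3\Rightarrow4$. Suppose that $z^k\to x^*$ are infeasible points with $r(z^k)\in K$. After passing to a subsequence, $\operatorname{sign}r(z^k)$ is constant. Then $\lambda:=r(z^1)$ and this sequence contradict EQN.

$4\Rightarrow1$. Given $\kappa>H$, choose $\varepsilon>0$ with $H\varepsilon<1$ and $H/(1-H\varepsilon)\le\kappa$. Take a ball $U$ on which (2) and item 4 hold. If $x$ is close to $x^*$, then $\mathcal B[x,\kappa\|r(x)\|]\subset U$. The point $z$ of Theorem 3.1 lies in this ball, and it is feasible by item 4.

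$1\Rightarrow5$. Let $\kappa$ be an error bound constant, and take $\varepsilon\le1/(4\kappa)$ in (2). For $x$ near $x^*$ and a nearest point $y\in\Omega$,

$$\|r(x)\|^2\le\langle r(x),F(x)-F(y)\rangle\le\big(\|\nabla\Phi(x)\|+2\varepsilon\|r(x)\|\big)\,\kappa\|r(x)\|.$$

Hence $\|r(x)\|\le2\kappa\|\nabla\Phi(x)\|$.

$5\Rightarrow4$. If $z\in U$ and $A^Tr(z)=0$, then $\|\nabla\Phi(z)\|\le\varepsilon\|r(z)\|$. For $\varepsilon<1/\nu$ and $z$ near $x^*$, PŁCQ forces $r(z)=0$. □

The theorem can be restated in terms of two finite sets. Let $\mathcal D:=\{\operatorname{sign}\lambda\mid\lambda\in K\setminus\{0\}\}$ be the set of *dependence patterns*. Let $\mathcal V$ be the set of *violation patterns*, that is, the values taken by $\operatorname{sign}r$ in every neighborhood of $x^*$.

**Corollary 4.1.** *EB holds at $x^*$ if and only if $\mathcal V\cap\mathcal D=\emptyset$. Consequently, if EB holds for one continuously differentiable system, then it holds for every such system, in any number of variables, whose violation patterns belong to $\mathcal V$ and whose dependence patterns belong to $\mathcal D$.*

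For instance, suppose that a local homeomorphism carries the reference point of one system to that of another and preserves the sign of each constraint. If the dependence patterns agree, then EB holds for both systems or for neither. The homeomorphism need not be Lipschitz.

**Example 4.1.** Consider $h(x)=(x_1x_2,\,x_1)$ at the origin, as in [2, Example 3.1]. Here $K=\mathbb R\times\{0\}$. A dependence pattern can occur as a violation pattern only if $x_1=0$ and $x_1x_2\neq0$. Thus EB holds.

Next let $\varphi$ be continuously differentiable, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$, and consider

$$g(x)=\big(-x_3,\ x_3-\varphi(x_1,x_2),\ -x_1,\ -x_2\big).$$

The only dependence pattern at the origin is $(1,1,0,0)$. It occurs exactly where $x_1,x_2\ge0$ and $\varphi(x_1,x_2)<x_3<0$. So EB holds if and only if $\varphi\ge0$ on $\mathbb R^2_+$ near the origin. For $\varphi=x_1x_2$, EB holds, while quasinormality fails along $(t,-t,-t^2/2)$.

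EB is also precisely the CQ that belongs to the optimality condition of Theorem 3.2.

**Corollary 4.2.** *EB holds at $x^*$ if and only if, for every objective $f$, the existence of $\lambda_0\geq0$, $\lambda\in C\setminus\{0\}$ and $x^k\to x^*$ satisfying* (6) *implies that $x^*$ is a KKT point.*

*Proof.* Under EB, EQN excludes $\lambda_0=0$ in (6). If EB fails, take $\lambda$ and $\{x^k\}$ that contradict EQN. With $c$ as in (9),

$$c\|r(x^k)\|\le\langle\lambda,F(x^k)\rangle=o(\|x^k-x^*\|).$$

Along a subsequence, $(x^k-x^*)/\|x^k-x^*\|$ therefore converges to a unit vector $d$ with $Ad\in D$. For $f(x):=-\langle d,x\rangle$, a tail of this subsequence satisfies (6) with $\lambda_0=0$. However, $x^*$ is not a KKT point, because $\langle\nabla f(x^*),d\rangle<0$. □

Theorem 3.1 does not presuppose that the system has a feasible point. For this reason, the sign test also characterizes the stable solvability of perturbed systems.

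**Theorem 4.2.** *Let $t$ range over a metric space, and let each $F(\cdot,t)$ be continuously differentiable, with feasible set $\Omega(t)$ and violation vector $r(\cdot,t)$. Let $x^*\in\Omega(t^*)$, and assume that $F$ and $F'_x$ are continuous at $(x^*,t^*)$. Define $K$ from $A:=F'_x(x^*,t^*)$. The following are equivalent:*

1. *(Robinson stability) there is $\kappa>0$ such that $\operatorname{dist}(x,\Omega(t))\le\kappa\|r(x,t)\|$ for all $(x,t)$ near $(x^*,t^*)$;*
2. *there are no $\lambda\in K\setminus\{0\}$ and $(x^k,t_k)\to(x^*,t^*)$ such that $\operatorname{sign}r(x^k,t_k)=\operatorname{sign}\lambda$ for all $k$.*

*Proof.* For every $\varepsilon>0$, estimate (2) holds for $F(\cdot,t)$ on a ball $U$ that does not depend on $t$, provided that $t$ is near $t^*$. Also, $r(x,t)\to0$ as $(x,t)\to(x^*,t^*)$.

Suppose that item 1 holds and item 2 fails. Put $s_k:=\|r(x^k,t_k)\|$ and choose $y^k\in\Omega(t_k)$ with $\|x^k-y^k\|\le\kappa s_k$. Then (9) holds with $F(\cdot,t_k)$ in place of $F$, which is a contradiction.

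Suppose now that item 2 holds. Since there are finitely many sign vectors, $A^Tr(z,t)=0$ implies $r(z,t)=0$ for $(z,t)$ near $(x^*,t^*)$. For $(x,t)$ close enough to $(x^*,t^*)$, Theorem 3.1 gives $z$ with $A^Tr(z,t)=0$ and $\|z-x\|\le2H\|r(x,t)\|$. This point belongs to $\Omega(t)$. □

### 4.2 The equivalence between error bound and Guignard's condition with constant rank

For $I\subset\{1,\dots,p\}$, let

$$L_I(x):=\{d\mid\langle\nabla g_i(x),d\rangle\le0\ \text{for } i\in I,\ \ h'(x)d=0\},\qquad L_I^*:=L_I(x^*).$$

For $y\in\Omega$, let $I(y)$ be the set of active inequalities, $L(y):=L_{I(y)}(y)$ the linearized cone, and $T(y)\subset L(y)$ the tangent cone to $\Omega$. Abadie's CQ at $y$ is the equality $T(y)=L(y)$. Guignard's CQ is the equality $T(y)^\circ=L(y)^\circ$, which says that $L(y)$ is the closed convex hull of $T(y)$.

The cone $L_I(x)$ is a subspace exactly when all its defining inequalities hold with equality throughout it. Its dimension is then $n$ minus the rank of the gradients that define it. This explains the following terminology.

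**Definition 4.1.** *The feasible rank condition holds at $x^*$ if, for every $y\in\Omega$ near $x^*$, whenever one of the cones $L(y)$ and $L^*_{I(y)}$ is a subspace, the other is a subspace of the same dimension.*

In contrast with the conditions in [1, 4], only feasible points are involved, and at each of them only one family of gradients is tested.

**Theorem 4.3.** *For continuously differentiable constraints, EB holds at $x^*$ if and only if Guignard's CQ holds at every feasible point near $x^*$ and the feasible rank condition holds at $x^*$.*

We need two lemmas. Let $\Pi_I(u)$ be the part of $\Pi(u)$ indexed by $I$ and by the equalities. Let $H_I$ be the least constant such that

$$\operatorname{dist}(d,L_I^*)\le H_I\|\Pi_I(Ad)\|\quad\text{for all }d.$$

Then $H_I\le H$. Indeed, in (5) one may take $b_i$ very negative for the inequalities outside $I$, and $b_i=0$ otherwise.

**Lemma 4.1.** *Let $U$ and $\varepsilon$ satisfy* (2)*, and let $y\in\Omega\cap U$ and $I:=I(y)$.*

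1. *Every $d\in L(y)$ satisfies $\operatorname{dist}(d,L_I^*)\le H\varepsilon\|d\|$.*
2. *If $\operatorname{dist}(x,\Omega)\le\kappa\|r(x)\|$ for all $x$ near $y$, then $\operatorname{dist}(d,T(y))\le\kappa\|\Pi_I(F'(y)d)\|$ for all $d$. In particular, $T(y)=L(y)$, and $\operatorname{dist}(d,T(y))\le\kappa\varepsilon\|d\|$ for $d\in L_I^*$.*
3. *If $x\in U$, $\theta\ge0$ and $\langle x-y,d\rangle\le\theta\|x-y\|\|d\|$ for all $d\in L_I^*$, then $(1-\theta-H\varepsilon)\|x-y\|\le H_I\|r(x)\|$.*

*Proof.* For item 1, $\Pi_I(F'(y)d)=0$ implies $\|\Pi_I(Ad)\|\le\varepsilon\|d\|$.

For item 2, we have $\|r(y+td)\|=t\|\Pi_I(F'(y)d)\|+o(t)$ as $t\downarrow0$. Let $y_t\in\Omega$ be nearest to $y+td$. The quotients $(y_t-y)/t$ are bounded, and each of their accumulation points is a tangent vector within the stated distance of $d$.

For item 3, let $v:=x-y$ and let $d$ be its projection onto $L_I^*$. From $\|d\|^2=\langle v,d\rangle$ we get $\|d\|\le\theta\|v\|$. The components of $F(y)$ indexed by $I$ and by the equalities vanish, so (2) gives

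$$(1-\theta)\|v\|\le\|v-d\|\le H_I\|\Pi_I(Av)\|\le H_I\big(\|r(x)\|+\varepsilon\|v\|\big).\qquad\square$$

**Lemma 4.2.** *Let $M$ and $M'$ be closed convex cones, and let $\theta<1/2$. Suppose that every vector $d$ in either cone is within distance $\theta\|d\|$ of the other cone. If $M$ is a subspace, then $M'$ is a subspace of the same dimension.*

*Proof.* Suppose that $d\in M'$ and $-d\notin M'$. The vector $e:=d+P_{M'}(-d)=-P_{M'^\circ}(-d)$ is nonzero, belongs to $M'$, and satisfies $\operatorname{dist}(-e,M')=\|e\|$; the existence of such a vector goes back to [10]. Since $-P_Me\in M$,

$$\|e\|\le\|e-P_Me\|+\operatorname{dist}(-P_Me,M')\le2\theta\|e\|,$$

which is impossible. Thus $M'$ is a subspace. The projection of each subspace onto the other is injective, so their dimensions agree. □

*Proof of Theorem 4.3.* Assume that EB holds with constant $\kappa$. Take $\varepsilon$ with $\max\{\kappa,H\}\,\varepsilon<1/2$, and a ball $U$ on which (2) and the error bound hold. For $y\in\Omega\cap U$, Lemma 4.1(2) gives Abadie's CQ, and hence Guignard's. By items 1 and 2 of that lemma, Lemma 4.2 applies to $L(y)$ and $L^*_{I(y)}$ in either order. This gives the feasible rank condition.

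For the converse, put $G_I:=-\sum_{i\in I}g_i$. Then $\langle\nabla G_I(x^*),d\rangle\ge0$ for all $d\in L_I^*$. For each $I$ such that $L_I^*$ is not a subspace, fix a unit vector $e_I\in L_I^*$ with $\langle\nabla G_I(x^*),e_I\rangle>0$.

Choose $\varepsilon>0$ with $H\varepsilon\le1/32$, and a ball $U$ on which (2) and the two hypotheses hold. There are finitely many sets $I$. Hence, after decreasing $\varepsilon$ and $U$, we may assume that for each $I$ with $L^*_I$ not a subspace,

$$\langle\nabla G_I(y),w\rangle>0\quad\text{if } y\in U \text{ and } \|w-d-e_I/8\|\le4H\varepsilon\text{ for some unit }d\in L_I^*.\tag{10}$$

We prove that every $y^0\in\Omega\cap U$ has a neighborhood on which $\operatorname{dist}(x,\Omega)\le2H\|r(x)\|$. We use strong induction on the cardinality of $I:=I(y^0)$.

Choose $B:=\mathcal B[y^0,3\delta]\subset U$ on which $g_i<0$ for all $i\notin I$, and let

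$$\Omega':=\{y\in\Omega\cap B\mid G_I(y)>0\}=\{y\in\Omega\cap B\mid I(y)\subsetneq I\}.$$

This set is empty if $I=\emptyset$. By the induction hypothesis and Lemma 4.1(2),

$$\operatorname{dist}(d,T(y))\le2H\varepsilon\|d\|\qquad\text{for all }y\in\Omega'\text{ and }d\in L^*_{I(y)}.\tag{11}$$

Note that $L^*_{I(y)}\supset L^*_I$ here.

Fix $x\in\mathcal B[y^0,\delta]$. All points of $\Omega$ nearest to $x$ lie in $\mathcal B[y^0,2\delta]$, and each such point $y$ satisfies $x-y\in T(y)^\circ$. By Lemma 4.1(3), it is enough to find one nearest point $y$ such that

$$\langle x-y,d\rangle\le\tfrac14\|x-y\|\,\|d\|\qquad\text{for all }d\in L^*_{I(y)}.\tag{12}$$

If some nearest point belongs to $\Omega'$, then (12) follows from (11). So we may assume that every nearest point has active set $I$.

*Case 1: $L_I^*$ is a subspace.* Let $y$ be a nearest point. By the rank condition, $L(y)$ is a subspace of the same dimension. By Lemma 4.1(1), the projection from $L(y)$ to $L_I^*$ is injective, and therefore onto. So each $d\in L_I^*$ is the projection of some $d'\in L(y)$ with $\|d'-d\|\le H\varepsilon\|d'\|$, which implies $\|d'-d\|\le2H\varepsilon\|d\|$. Guignard's CQ gives $\langle x-y,d'\rangle\le0$, and (12) follows.

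*Case 2: $L_I^*$ is not a subspace.* Let $\bar y$ be a nearest point. We claim that $\bar y$ belongs to the closure of $\Omega'$. Otherwise, all $g_i$ with $i\in I$ vanish on $\Omega$ near $\bar y$. Then $T(\bar y)$ lies in the subspace $L(\bar y)\cap(-L(\bar y))$. By Guignard's CQ, $L(\bar y)$ equals this subspace, which contradicts the rank condition.

For $\eta>0$, let $y_\eta$ minimize

$$\tfrac12\|y-x\|^2+\frac{\eta}{G_I(y)}\qquad\text{over }y\in\Omega'.$$

A minimizer exists because $\Omega'$ is nonempty and the sublevel sets are compact. By the claim, $\|y_\eta-x\|\to\operatorname{dist}(x,\Omega)$ as $\eta\downarrow0$. Along some sequence $\eta\downarrow0$, the points $y_\eta$ therefore converge to a nearest point $y$, and they eventually lie in the interior of $B$. The first-order optimality condition then reads

$$x-y_\eta+\frac{\eta}{G_I(y_\eta)^2}\nabla G_I(y_\eta)\in T(y_\eta)^\circ.\tag{13}$$

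Let $d\in L_I^*$ be a unit vector. By (11), there is $w\in T(y_\eta)$ with $\|w-d-e_I/8\|\le4H\varepsilon$. From (10) and (13) we obtain $\langle x-y_\eta,w\rangle\le0$. Hence

$$\langle x-y_\eta,d\rangle\le\big(\tfrac18+4H\varepsilon\big)\|x-y_\eta\|\le\tfrac14\|x-y_\eta\|.$$

Passing to the limit gives (12), since $I(y)=I$. This completes the induction, and the choice $y^0=x^*$ gives EB. □

**Remark 4.1.** Suppose that $g$ is convex and $h$ is affine. Let $y\in\Omega$ and $I:=I(y)$. By convexity, $y-x^*\in L_I^*$. If this cone is a subspace, then $\langle\nabla g_i(x^*),y-x^*\rangle=0$ for $i\in I$. Thus $y$, like $x^*$, minimizes $g_i-\langle\nabla g_i(x^*),\cdot\rangle$, and so $\nabla g_i(y)=\nabla g_i(x^*)$. The roles of $y$ and $x^*$ can be exchanged. Hence the feasible rank condition always holds, and Theorem 4.3 reduces to the local characterization in [17].

For equality constraints, the theorem says that EB holds if and only if, on $\Omega$ near $x^*$, Guignard's CQ holds and $h'$ has constant rank.

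Neither condition in Theorem 4.3 can be dropped. For $x^2\le0$, the rank condition holds and Guignard's CQ fails. The next example shows the opposite situation.

**Example 4.2.** Let $g(x):=(-x_1^2x_2,\ -x_2-x_1^2)$ and $x^*:=0$. The feasible set is the half-plane $x_2\ge0$. The linearized cone is $\{d\mid d_2\geq0\}$ at its boundary points and $\mathbb R^2$ at its interior points. Thus Abadie's CQ and Clarke regularity hold everywhere.

At $y=(t,0)$ with $t\ne0$, only $g_1$ is active. There $L(y)$ is a half-plane, whereas $L^*_{\{1\}}=\mathbb R^2$. So the rank condition fails, and EB fails with it. The sign test gives the same answer: the points $(t,-t^2)$ violate only $g_1$, and $\nabla g_1(0)=0$.

We close the section by computing the modulus. A formula in terms of infeasible sequences, for the maximum of the violations, follows from [16]. The one below uses only the active sets that occur at feasible points. Let $\mathcal I$ be the family of sets $I$ that equal $I(y)$ for some feasible $y$ in every neighborhood of $x^*$.

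**Proposition 4.1.** *If EB holds at $x^*$, then $\kappa^*=\max_{I\in\mathcal I}H_I$.*

*Proof.* Let $\kappa$ be an error bound constant and let $\varepsilon>0$ be small. If $x$ is close to $x^*$ and $y\in\Omega$ is nearest to $x$, then $I(y)\in\mathcal I$. By Lemma 4.1(2), item 3 of that lemma applies with $\theta=\kappa\varepsilon$. Letting $\varepsilon\downarrow0$ gives $\kappa^*\le\max_{I\in\mathcal I}H_I$.

Conversely, let $I\in\mathcal I$, and take feasible points $y^k\to x^*$ with $I(y^k)=I$. Given $d$, Lemma 4.1(2) provides, for large $k$, a vector $d^k\in L(y^k)$ with $\|d-d^k\|\le\kappa\|\Pi_I(F'(y^k)d)\|$. The accumulation points of $\{d^k\}$ belong to $L_I^*$. Thus $\operatorname{dist}(d,L_I^*)\le\kappa\|\Pi_I(Ad)\|$, and $H_I\le\kappa$. □

## 5 Boundedness of computed multipliers under exact quasinormality

The safeguarded augmented Lagrangian method [2, Algorithm 1] generates penalty parameters $\rho_k>0$, a bounded sequence of estimates $\bar\lambda^k\in C$, and points $x^k$. Its computed multipliers satisfy

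$$\lambda^k=\Pi\big(\bar\lambda^k+\rho_kF(x^k)\big),\qquad\nabla f(x^k)+F'(x^k)^T\lambda^k\to0.\tag{14}$$

For locally Lipschitz derivatives, their boundedness under EB is proved in [2]. The preceding results turn the hypothesis into a sign test and make the bound explicit. In this section, inequalities that are inactive at $x^*$ may be kept in $F$. The constants $H_I$ and $H$ still refer to the active constraints.

**Theorem 5.1.** *Let* (14) *hold with $\{\bar\lambda^k\}$ bounded, and let $\{x^k\}_{k\in\mathbb K}$ converge to a feasible point $x^*$ at which EQN holds. Then*

$$\limsup_{k\in\mathbb K}\big(\|\lambda^k\|^2-\|\bar\lambda^k\|^2\big)\le\max_{I\in\mathcal I}H_I^2\,\|\nabla f(x^*)\|^2\le H^2\|\nabla f(x^*)\|^2 .$$

*Conversely, if EQN fails at $x^*\in\Omega$ and $F'$ is locally Lipschitz, then some objective admits a run of the method whose multipliers are unbounded along a subsequence converging to $x^*$.*

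*Proof.* By Theorem 4.1, EB holds. Fix $\kappa>\kappa^*$, let $y^k\in\Omega$ be nearest to $x^k$, and put $w^k:=\lambda^k-\bar\lambda^k$. By Moreau's decomposition, $\rho_kF(x^k)-w^k$ belongs to $D$ and is orthogonal to $\lambda^k$. Therefore

$$\rho_k\|r(x^k)\|\le\|w^k\|\qquad\text{and}\qquad\langle\lambda^k,w^k\rangle=\rho_k\langle\lambda^k,F(x^k)\rangle\le\rho_k\langle\lambda^k,F(x^k)-F(y^k)\rangle .$$

Linearizing $F$ at $x^k$ and using EB and (14), we obtain $\langle\lambda^k,w^k\rangle\le c_k\|w^k\|$ for large $k\in\mathbb K$, where

$$0\le c_k=\kappa\|\nabla f(x^*)\|+o(1)\,\big(1+\|\lambda^k\|\big).$$

Hence

$$\|\lambda^k\|^2-\|\bar\lambda^k\|^2=2\langle\lambda^k,w^k\rangle-\|w^k\|^2\le c_k^2 .$$

In particular, $\|\lambda^k\|\le\|\bar\lambda^k\|+c_k$, so $\{\lambda^k\}_{k\in\mathbb K}$ is bounded and $c_k\to\kappa\|\nabla f(x^*)\|$. Now let $\kappa\downarrow\kappa^*$ and apply Proposition 4.1.

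If EQN fails, then PŁCQ fails by Theorem 4.1. The last assertion is then [2, Theorem 3.3]. □

## 6 Final remarks

For finitely many continuously differentiable equalities and inequalities, we have characterized the error bound condition in two qualitative ways. Outside the feasible set, it means that no violation pattern is a dependence pattern (Theorem 4.1). On the feasible set, it means Guignard's condition together with a rank condition (Theorem 4.3). Neither test involves a constant or a rate. Once either test is passed, the Jacobian and the nearby active sets determine the modulus.

The sign test does not extend to disjunctive constraints. Let $D:=\{u\in\mathbb R^3\mid u_1=0\text{ or }u_2=u_3=0\}$, and consider

$$F(x)=(x_2,\ x_2-x_1^2,\ x_2-2x_1^2),\qquad\tilde F(x)=(x_2,\ x_2-x_1^2,\ x_2-x_1^2-x_1^4).$$

These maps define the same feasible set $\{x_2=0\}$, have the same Jacobian at the origin, and take the same sign vectors near it. The first system satisfies EB, because $x_2=F_1=2F_2-F_3$. The second does not, because at $(t,t^2)$ its violation is at most $t^4$ while the distance to the feasible set is $t^2$.

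Our proofs also use polyhedrality, through the uniformity of (5) in the right-hand side. We do not know whether Theorem 3.1 has a useful counterpart for second-order cone or semidefinite constraints.
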